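# Splitting Damps Lagrangian Policy Optimization: Last-Iterate Convergence of Constrained Update Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for safe reinforcement learning (RL) oscillate around the cost limit. The known remedies add regularization, optimism, or an augmentation term. We prove that, with one constraint, it suffices to take the reward step and the cost step one after the other, each penalized by $\mathrm{KL}(\text{old}\,\|\,\text{new})$. This is the KL-penalty form of Constrained Update Projection (CUP). Our results are as follows.

1. For almost every finite constrained Markov decision process with a full-support initial distribution, the last iterate converges linearly to the exact constrained optimum, with small constant step sizes. The theorem covers learned critics, sampling errors, and generalized advantage estimation with $\lambda$ close to one.
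2. The two steps together generate proportional feedback on the constraint violation, although neither contains such a term. We compute the resulting local rate. Merging the steps, or reversing the divergence in both, removes the linear contraction.
3. For one-step problems we prove a bound without error cancellation that depends on the problem size only through $\log|\mathcal A|$.

With two constraints the optimum can be unstable, so the restriction to one constraint is necessary.

## 1 Introduction

Safe RL is usually modeled as a constrained Markov decision process (CMDP) (Altman, 1999). The most common algorithms raise a multiplier when the cost exceeds its limit, and improve the policy for the penalized reward. Their averages converge (Ding et al., 2020), but their iterates can cycle between unsafe and overly cautious policies (Stooke et al., 2020; Moskovitz et al., 2023). Since one iterate is deployed in the end, much work has sought last-iterate guarantees. These have been obtained by changing the dynamics through regularization, optimism, or an augmented Lagrangian (Ding et al., 2023; Lu et al., 2026a).

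The CUP algorithm of Yang et al. (2022) uses none of these devices. It improves the reward, and then pulls the policy back with a KL-penalized cost step whose multiplier follows plain dual ascent. Its authors report that the cost settles at the limit, and they propose an asymptotic safety guarantee. Their analysis bounds a single update and does not follow the multiplier. To first order in the step size, the KL-penalty form of CUP is the ordinary Lagrangian method, so one would expect it to oscillate too.

We show that it converges. At a constrained optimum the combined Lagrangian step has length zero, but the two half-steps do not. Each half-step slightly contracts the log-odds of the policy, and going out and back does not undo this contraction.

In Section 3, Theorem 1 identifies this effect as a proportional controller and shows that it has the stabilizing sign at every amplitude of oscillation. In Section 4, Theorem 2 proves global linear convergence of the last iterate. To our knowledge, it is the first such theorem for a Lagrangian policy method with plain dual ascent and no regularization, optimism, or augmentation. Theorem 3 gives the local rate for general divergences, and Theorem 4 gives the bound for one-step problems. Section 6 shows what fails with two constraints.

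## 2 Preliminaries

We consider a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Policies are stationary. For a signal $f(s,a)$, let $V_f^\pi$ and $A_f^\pi$ be the value and advantage functions, and let $J_f(\pi)=\mathbb E_{s\sim\rho}V_f^\pi(s)$. Write
$$n_\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s),\qquad \mu_\pi(s,a)=n_\pi(s)\pi(a|s).$$
We use the performance difference identity (Kakade and Langford, 2002):
$$J_f(\pi')-J_f(\pi)=\sum_{s,a}\mu_{\pi'}(s,a)A_f^\pi(s,a).\tag{1}$$

### 2.1 Generalized Advantage Estimator (GAE)

For a critic $v$, let $\delta_t=f(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)$. The expected GAE (Schulman et al., 2016) is
$$A_f^{\pi,v}(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}(\gamma\lambda)^t\delta_t\,\Big|\,s_0=s,\ a_0=a\Big].$$
With $e=v-V_f^\pi$, telescoping gives
$$A_f^{\pi,v}(s,a)=A_f^\pi(s,a)-e(s)+\gamma(1-\lambda)\sum_{t\ge0}(\gamma\lambda)^t\,\mathbb E_\pi[e(s_{t+1})\mid s,a].\tag{2}$$
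The last term is at most $\tilde\gamma\|e\|_\infty$ in absolute value, where $\tilde\gamma=\gamma(1-\lambda)/(1-\gamma\lambda)$.

### 2.2 Safe Reinforcement Learning

The goal is to maximize $J_r(\pi)$ subject to $J_c(\pi)\le b$.

**Assumption 1.** (i) $\rho(s)>0$ for all $s$. (ii) The problem is feasible and has a unique optimal policy $\pi_\star$. (iii) No deterministic policy has cost exactly $b$.

Condition (iii) excludes finitely many limits $b$. For each feasible limit, (ii) excludes only rewards in a finite union of hyperplanes, because the problem is a linear program in $\mu_\pi$.

Linear programming duality gives $\nu_\star\ge0$ with $\nu_\star(J_c(\pi_\star)-b)=0$ and
$$\operatorname{gap}(\pi):=J_r(\pi_\star)-J_r(\pi)+\nu_\star(J_c(\pi)-b)\ge0\quad\text{for all }\pi.$$
Let $\mathcal A_\star(s)$ be the set of optimal actions for the reward $r-\nu_\star c$. The next lemma is a form of the classical fact that one constraint needs at most one randomization (Beutler and Ross, 1985; Altman, 1999).

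**Lemma 1.** *Under Assumption 1, $\pi_\star(\cdot|s)$ has support $\mathcal A_\star(s)$ for every $s$. If $\nu_\star=0$, each $\mathcal A_\star(s)$ is a singleton and $J_c(\pi_\star)<b$. If $\nu_\star>0$, each is a singleton except at one state $s_\circ$, where $\mathcal A_\star(s_\circ)=\{a_0,a_1\}$.*

*Proof.* See Appendix A.

## 3 Implicit Feedback in Split Updates

### 3.1 Some Additional Notations

Let $\phi$ be smooth on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. For an action distribution $\pi$ and a vector $q$, define
$$\operatorname{Prox}_\phi(\pi,q)=\arg\max_{p\ll\pi}\Big\{\langle p,q\rangle-\sum_a\pi_a\,\phi(p_a/\pi_a)\Big\},\qquad \kappa(\phi)=-1-\phi'''(1).$$
We apply $\operatorname{Prox}$ to policies state by state. Adding a constant to $q$ does not change it.

| Divergence | $\phi(t)$ | $\kappa$ |
|---|---|---|
| KL(old ‖ new), as in CUP | $t-1-\log t$ | $1$ |
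| Hellinger | $2(\sqrt t-1)^2$ | $1/2$ |
| KL(new ‖ old), as in natural policy gradient | $t\log t-t+1$ | $0$ |
| Pearson $\chi^2$ | $(t-1)^2/2$ | $-1$ |

Fix $\phi_1,\phi_2$ with indices $\kappa_1,\kappa_2$. The *split update* with multiplier $\nu$ is
$$\pi^+=\operatorname{Prox}_{\phi_2}\big(\operatorname{Prox}_{\phi_1}(\pi,\eta A_r^\pi),\,-\eta\nu A_c^\pi\big).\tag{3}$$

Suppose that $\nu_\star>0$. We call the set of policies supported on $\mathcal A_\star$ the *optimal edge*. Its endpoints $\pi^0,\pi^1$ play $a_0,a_1$ at $s_\circ$. Label them so that $D=J_c(\pi^1)-J_c(\pi^0)>0$, and put
$$n_i=n_{\pi^i}(s_\circ),\qquad \Gamma=1/n_0+1/n_1.$$
A policy $\pi$ inside the edge has occupancy $(1-x)\mu_{\pi^0}+x\mu_{\pi^1}$ for some $x\in(0,1)$. For this policy, define
$$u=J_c(\pi)-b,\qquad \theta=\log\frac{\pi(a_1|s_\circ)}{\pi(a_0|s_\circ)},\qquad \Delta=A_c^\pi(s_\circ,a_1)-A_c^\pi(s_\circ,a_0).$$
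Finally, define $y$ by $dy/d\theta=1/\Delta$, with $y=0$ at $\pi_\star$. Appendix A shows that $\Delta>0$, so $x$, $u$, $\theta$ and $y$ are smooth increasing functions of one another.

### 3.2 Main Results

**Theorem 1 (Implicit Proportional Feedback).** *Let Assumption 1 hold with $\nu_\star>0$. On the optimal edge, update (3) is*
$$y^+=y+\eta(\nu_\star-\nu)+\eta^2H(y,\nu)+O(\eta^3),\tag{4}$$
*where the remainder is $\eta^3$ times a smooth function, and*
$$\frac{\partial H}{\partial u}=-\frac{\kappa_1\nu_\star^2+\kappa_2\nu^2}{2}\,\Gamma-\frac{(\nu-\nu_\star)^2}{2}\Big(\frac1{n_0}-\frac1{n_1}\Big)(1-2x).\tag{5}$$
*If $\kappa_1,\kappa_2\ge1$, then for all $x\in(0,1)$ and all $\nu\ge0$,*
$$\partial H/\partial u\le-(1-\gamma)\nu_\star^2.\tag{6}$$

*Proof.* See Appendix A.

The first-order part of (4), coupled with dual ascent, is a frictionless oscillator. The first term of (5) acts exactly as if a multiple of the violation $u$ had been added to the multiplier. Stooke et al. (2020) add such a term by design, whereas here it appears by itself.

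The second term of (5) arises because the advantages change with the policy, and it can have either sign. For CUP's divergence the first term always dominates, because $\nu_\star^2+\nu^2\ge(\nu-\nu_\star)^2$.

## 4 Convergence of Constrained Update Projection

### 4.1 Algorithm

Fix a step size $\eta>0$, a ratio $\beta>0$ and a cap $\Lambda\in(\nu_\star,\infty]$. Iteration $k$ receives estimates $\hat A_r,\hat A_c,\hat J_c$ of $A_r^{\pi_k,v_{r,k}}$, $A_c^{\pi_k,v_{c,k}}$ and $J_c(\pi_k)$. Every entry has error at most $\varepsilon_{\rm est}\ge0$.

**Step 1: Improvement.**
$$\pi_{k+1/2}=\operatorname{Prox}_{\phi_1}(\pi_k,\eta\hat A_r).$$

**Step 2: Projection.**
$$\nu_{k+1}=\operatorname{clip}_{[0,\Lambda]}\big(\nu_k+\beta\eta(\hat J_c-b)\big),\qquad \pi_{k+1}=\operatorname{Prox}_{\phi_2}(\pi_{k+1/2},-\eta\nu_{k+1}\hat A_c).$$

**Step 3: Critics.** For $f\in\{r,c\}$,
$$v_{f,k+1}(s)=v_{f,k}(s)+\sum_a\pi_k(a|s)\hat A_f(s,a).$$

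The *delayed variant* uses $\nu_k$ in the policy update, as the pseudocode of Yang et al. (2022) does.

With KL(old ‖ new), Steps 2 and 3 are the tabular forms of their projection and critic updates, after rescaling $\nu$. In Step 1 they use the penalty $\alpha_k\sqrt{\mathrm{KL}}$, or clipping in their implementation. By concavity of the square root, a maximizer for that penalty with average divergence $\bar D>0$ also solves Step 1 with $\eta=2\sqrt{\bar D}/\alpha_k$. We hold $\eta$ fixed, and we do not analyze clipping.

Define
$$\mathcal K(\pi)=\sum_sn_{\pi_\star}(s)\,\mathrm{KL}\big(\pi_\star(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad \|e_k\|=\max_{f\in\{r,c\}}\|v_{f,k}-V_f^{\pi_k}\|_\infty.$$

**Theorem 2 (Global Linear Convergence).** *Let Assumption 1 hold, let $\kappa_1,\kappa_2\ge1$, and fix any $\beta,R>0$. There are constants $\eta_0,\gamma_0,\alpha,C>0$ and multipliers $\nu_\eta=\nu_\star+O(\eta)$ with the following property.*

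*Suppose that $\eta\le\eta_0$, $\tilde\gamma\le\gamma_0$ and $\varepsilon_{\rm est}\le\eta/C$. Start from any full-support $\pi_0$, any $\nu_0\in[0,\Lambda]$ and any critics, with $\max\{\mathcal K(\pi_0),\nu_0,\|e_0\|\}\le R$. Then $\mathcal E_k=\mathcal K(\pi_k)+(\nu_k-\nu_\eta)^2+\|e_k\|^2$ satisfies*
$$\mathcal E_k\le C(1-\alpha\eta^2)^k\,\mathcal E_0+C\,\varepsilon_{\rm est}^2/\eta^2\qquad\text{for all }k.\tag{7}$$
*The same holds for the delayed variant if $\beta<(1-\gamma)\nu_\star^2$.*

*Proof.* See Appendix B. The constants depend on the CMDP, the divergences, $\beta$, $\Lambda$ and $R$.

**Remark 1 (Asymptotic Safety).** Let $\varepsilon_{\rm est}=0$. By Pinsker's inequality, $\pi_k\to\pi_\star$ geometrically. The constant step size shifts the limiting multiplier but leaves the limiting policy exact. In particular,
$$\sum_{k\ge0}\big(J_c(\pi_k)-b\big)_+<\infty,\qquad \sum_{k\ge0}|J_r(\pi_k)-J_r(\pi_\star)|<\infty.$$

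The next result shows which parts of the design matter. The *merged update* replaces the two policy steps by $\operatorname{Prox}_\phi(\pi_k,\eta(\hat A_r-\nu_{k+1}\hat A_c))$. Put $I=\sum_{s,a}\mu_{\pi_\star}(s,a)A_c^{\pi_\star}(s,a)^2$.

**Theorem 3 (Local Rate).** *Let Assumption 1 hold with $\nu_\star>0$. Let $\lambda=1$ and $\varepsilon_{\rm est}=0$, and let $\phi_1,\phi_2$ be arbitrary. Then $I>0$. For small $\eta$, the iteration of $(\pi,\nu)$ on the optimal edge has a fixed point $(\pi_\star,\nu_\eta)$. Its Jacobian there has two non-real eigenvalues with squared modulus*
$$1-\eta^2I\Big(\frac{\kappa_1+\kappa_2}{2}\,\nu_\star^2\,\Gamma-\beta\,\mathbf 1_{\rm delayed}\Big)+O(\eta^3).\tag{8}$$
*For the merged update, with any $\phi$, the modulus is exactly one, and it exceeds one in the delayed variant. If the modulus is at least one, (7) fails for every $C,\alpha>0$.*

*Proof.* See Appendix C.

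With KL(new ‖ old) in both steps, the split and merged updates coincide. Both the splitting and the direction of the divergence therefore matter. With $\chi^2$ in both steps, the optimum is unstable.

The constants in Theorem 2 depend on the instance. We can control them, and drop Assumption 1, for one-step problems. These include alignment problems in which a whole response is treated as one action.

**Theorem 4 (One-Step Problems).** *Let $\gamma=0$, let $r,c\in[0,1]$, and let every state have at most $|\mathcal A|$ actions. Suppose that some policy has cost at most $b-\zeta$, where $\zeta\in(0,1]$, and that some optimal multiplier $\nu_\star$ is positive.*

*Run the algorithm with KL(old ‖ new) in both steps, $\varepsilon_{\rm est}=0$, uniform $\pi_0$ and $\nu_0=0$. Let $2/\zeta\le\Lambda<\infty$, $\eta\le1/(2\Lambda)$ and $\beta\le\nu_\star^2/4$. Then, for a universal constant $C$,*
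$$\frac1T\sum_{k<T}\Big[\big(J_r(\pi_k)-J_r(\pi_\star)\big)^2+\nu_\star^2\big(J_c(\pi_k)-b\big)^2\Big]\le C\Big(\frac{\log|\mathcal A|+\Lambda^2/\beta}{\eta^2T}+\eta\Lambda^3\Big).$$

*Proof.* See Appendix D.

The errors are squared before they are averaged, so safe and unsafe iterates cannot cancel. For $\eta\asymp T^{-1/3}$ the bound is $O(T^{-1/3})$. This controls all but a vanishing fraction of the individual iterates, although not necessarily the last one.

### 4.2 Practical Implementation

Suppose that rollouts can start at any state-action pair. Draw a time $\tau$ with $\mathbb P(\tau=t)=(1-\gamma\lambda)(\gamma\lambda)^t$. Then $\delta_\tau/(1-\gamma\lambda)$ is an unbiased estimate of the expected GAE. Estimate $J_c$ in the same way, using the discount $\gamma$, and average $N$ independent copies of each estimate.

**Corollary 1.** *Fix admissible $\eta$ and $\lambda$ in Theorem 2. For $\epsilon,\delta\in(0,1/2)$, it suffices to take $T=O(\log(1/\epsilon))$ and $N=O(\epsilon^{-2}\log(T/\delta))$ to have $\|\pi_T-\pi_\star\|_1\le\epsilon$ with probability at least $1-\delta$. The constants depend on the instance and the fixed parameters.*

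*Proof.* Take $\varepsilon_{\rm est}$ to be a small constant times $\eta\epsilon$. While all earlier estimates have this accuracy, (7) bounds the critics, so the next samples are bounded. Apply Hoeffding's inequality conditionally at each iteration and take a union bound. Then apply (7) and Pinsker's inequality. ∎

## 5 Related Work

**Projection methods.** CPO (Achiam et al., 2017), PCPO (Yang et al., 2020) and CUP (Yang et al., 2022) were introduced with bounds on one update. The two-step structure comes from PCPO. Its combination with KL(old ‖ new) and dual ascent, which drives our results, comes from CUP. We do not use the performance bounds of these papers.

**Last-iterate convergence.** Regularization is used by Ying et al. (2022), Gladin et al. (2023) and Ding et al. (2023), and by Müller et al. (2024) to prevent error cancellation. Optimism is used by Moskovitz et al. (2023) and Ding et al. (2023). Lu et al. (2026a) analyze an augmented Lagrangian. For further recent results, see Lu et al. (2026b) and Tran et al. (2026).

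The closest result to Theorem 2 is the instance-dependent linear rate of Ding et al. (2023) for an optimistic method, which also assumes full support and a uniqueness condition. We obtain linear convergence without the optimistic step.

**Discretization effects.** Cycling in zero-sum learning is studied by Mertikopoulos et al. (2018), and the nearly conserved energy of alternating updates by Bailey et al. (2020) and Wibisono et al. (2022). Extracting a drift from second-order terms is backward error analysis (Hairer et al., 2006). Smith et al. (2021) apply it to sequential minibatch steps, and Rosca et al. (2021) apply it to games.

Our proof also borrows the KL potential of Agarwal et al. (2021), and the cross term commonly used to make an energy strictly decreasing (see Villani, 2009). The feedback law (5), its global sign (6), and their consequences are, to our knowledge, new.

## 6 Examples

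### 6.1 Two Actions

Take one state and two actions, with probabilities $p$ and $1-p$. A KL(old ‖ new) step with payoff difference $q$ solves $p'=p+q\,p'(1-p')$. In log-odds, its derivative is
$$\frac{d\theta'}{d\theta}=\frac{p(1-p)}{p(1-p)+(p'-p)^2}.$$
Every step that moves the policy is therefore a contraction, whichever way it moves. At the optimum, the split update contracts twice, while the merged update does not move and has derivative one.

### 6.2 Two Constraints

With several constraints, update each multiplier as in Step 2 and project with $-\eta\sum_i\nu_i\hat A_{c_i}$.

**Proposition 1.** *There is a three-state CMDP with two constraints, uniform $\rho$ and a unique optimal policy $\pi_\star$ with the following property. Use KL(old ‖ new), exact advantages, $\Lambda=\infty$ and any $\beta>0$. For all small $\eta$, the algorithm has a fixed point $(\pi_\star,\nu_\star+O(\eta))$ whose Jacobian has an eigenvalue outside the unit circle.*

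*Proof.* See Appendix E.

## 7 Conclusion

Separating the reward step from the cost step supplies the damping that Lagrangian policy optimization lacks. With one constraint, this gives linear last-iterate convergence to the exact optimum. The results concern tabular proximal steps, and early iterates may violate the constraint. Clipped objectives and restricted policy classes remain open.

## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Since $\rho>0$, the map $\pi\mapsto\mu_\pi$ is a homeomorphism onto a polytope whose vertices are the deterministic policies. The maximizers of $J_{r-\nu_\star c}$ form a face $F$. It consists of the policies supported on $\mathcal A_\star$, so $\dim F=\sum_s(|\mathcal A_\star(s)|-1)$.

If $\nu_\star=0$, the optimal set is $F\cap\{J_c\le b\}$. It contains a vertex, whose cost is below $b$ by (iii). It therefore contains a neighborhood of that vertex in $F$, and uniqueness forces $\dim F=0$.

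If $\nu_\star>0$, the optimal set is $F\cap\{J_c=b\}$. By (iii), $F$ has vertices strictly on both sides of this hyperplane, so the intersection has dimension $\dim F-1$. Uniqueness forces $\dim F=1$, with $\pi_\star$ in the relative interior of $F$. ∎

### A.2 Expansion of the Split Update

**Lemma 2.** *For bounded $q_1,q_2$ and small $\eta$,*
$$\operatorname{Prox}_{\phi_2}(\operatorname{Prox}_{\phi_1}(\pi,\eta q_1),\eta q_2)_a=\pi_ae^{\ell_a},$$
*where $\ell$ is smooth in $(\pi,q_1,q_2,\eta)$ up to the boundary of the simplex. If $\langle\pi,q_1\rangle=\langle\pi,q_2\rangle=0$, then, for some $\bar\ell$ independent of $a$,*
$$\ell_a=\eta(q_{1,a}+q_{2,a})+\tfrac{\eta^2}2\big(\kappa_1q_{1,a}^2+\kappa_2q_{2,a}^2\big)+\eta^2\bar\ell+O(\eta^3).$$

*Proof.* Let $\psi=(\phi')^{-1}$ near zero. Then $\psi(0)=\psi'(0)=1$ and $\psi''(0)=1+\kappa$. Hence $\log\psi(t)=t+\kappa t^2/2+O(t^3)$.

For small $q$, the implicit function theorem gives a solution $\vartheta=\langle\pi,q\rangle+O(\|q\|^2)$ of $\sum_a\pi_a\psi(q_a-\vartheta)=1$, smooth on the closed simplex. The distribution $\pi_a\psi(q_a-\vartheta)$ satisfies the optimality conditions. By strict concavity, it equals $\operatorname{Prox}_\phi(\pi,q)$.

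Apply this twice. The mean of $q_2$ under the intermediate policy is $O(\eta)$. Recentering $q_2$ therefore adds a term of order $\eta^2$ that is independent of $a$, and a remainder $O(\eta^3)$. ∎

### A.3 Proof of Theorem 1

**Step 1: Advantages on the edge.** The two actions at $s_\circ$ have occupancies $(1-x)n_0$ and $xn_1$. Hence $dx/d\theta=x(1-x)$ and $du/dx=D$. Apply (1) with $\pi'=\pi^1$ and with $\pi'=\pi^0$ to get
$$A_1:=A_c^\pi(s_\circ,a_1)=\frac{(1-x)D}{n_1},\qquad A_0:=A_c^\pi(s_\circ,a_0)=-\frac{xD}{n_0}.\tag{9}$$
In particular, $\Delta=A_1-A_0>0$. Every edge policy is optimal for $r-\nu_\star c$ at every state, so $A_r^\pi=\nu_\star A_c^\pi$ on $\mathcal A_\star$.

**Step 2: Expand the update.** Put $h=(\kappa_1\nu_\star^2+\kappa_2\nu^2)/2$. Lemma 2 gives
$$\theta^+-\theta=\eta(\nu_\star-\nu)\Delta+\eta^2h\,\Delta\,(A_1+A_0)+O(\eta^3).$$
We have $dy/d\theta=1/\Delta$ and $d^2y/d\theta^2=-\Delta^{-2}\,d\Delta/d\theta$. Thus (4) holds with
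$$H=h(A_1+A_0)-\frac{(\nu-\nu_\star)^2}2\,\frac{d\Delta}{d\theta},\qquad \frac{d\Delta}{d\theta}=D\Big(\frac1{n_0}-\frac1{n_1}\Big)x(1-x).$$
Differentiating with the help of (9) gives (5).

**Step 3: Determine the sign.** If $\kappa_1,\kappa_2\ge1$ and $\nu\ge0$, then $(\nu-\nu_\star)^2\le2h$ and $\nu_\star^2\le2h$. Therefore
$$\frac{\partial H}{\partial u}\le-h\Big(\frac1{n_0}+\frac1{n_1}-\Big|\frac1{n_0}-\frac1{n_1}\Big|\Big)=-\frac{2h}{\max(n_0,n_1)}\le-(1-\gamma)\nu_\star^2.\qquad∎$$

## Appendix B. Proof of Theorem 2

Let $\Phi(\pi,\nu)=\mathcal K(\pi)+(\nu-\nu_\star)^2/(2\beta)$, and let $\Phi_0$ bound $\Phi$ over the permitted initial points. Define the compact convex sets
$$\Omega=\{\Phi\le\Phi_0+3,\ 0\le\nu\le\Lambda\},\qquad \Omega'=\{\Phi\le\Phi_0+4\}.$$
On $\Omega'$, the probabilities of actions in $\mathcal A_\star$ are bounded away from zero. For small $\eta$, one iteration with bounded advantages and a bounded cost estimate maps $\Omega$ into $\Omega'$, with or without clipping.

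All constants below are uniform on these sets and independent of $\eta$ and $\lambda$. We write $c'$ for a positive constant that may change between lines. Steps 1–5 use exact advantages and exact $J_c$. Steps 1–4 assume $\nu_\star>0$.

**Step 1: The fixed point.** Write (4) as $y^+=y+\eta G(y,\nu,\eta)$, where
$$G=\nu_\star-\nu+\eta H+\eta^2G_2$$
and $G_2$ is smooth. The implicit function theorem gives a smooth $\nu_\eta=\nu_\star+O(\eta)$ with $G(0,\nu_\eta,\eta)=0$. Since $J_c(\pi_\star)=b$, the point $(\pi_\star,\nu_\eta)$ is fixed.

Put $z=\nu-\nu_\eta$ and $X=|y|+|z|$. Subtracting the fixed-point equation gives
$$G(y,\nu,\eta)=-z+\eta\big[H(y,\nu)-H(0,\nu_\eta)\big]+O(\eta^2X).\tag{10}$$

**Step 2: A Lyapunov function.** Let $m_s$ be the mass of $\pi(\cdot|s)$ outside $\mathcal A_\star(s)$, and let $m=\sum_sm_s$. Let $\bar\pi$ be the edge policy obtained by conditioning $\pi$ on $\mathcal A_\star$. We extend $y$ and $u=u(y)$ off the edge by evaluating them at $\bar\pi$.

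Put $U(y)=\mathcal K(\bar\pi)$, and let $p,p_\star$ be the probabilities of $a_1$ under $\bar\pi,\pi_\star$. Then $dU/d\theta=n_{\pi_\star}(s_\circ)(p-p_\star)$. Identity (1) gives $u=n_{\pi_\star}(s_\circ)(p-p_\star)\Delta$. Hence
$$U'(y)=u(y),\qquad u'(y)=Dx(1-x)\Delta>0.$$
Also $\mathcal K(\pi)=U(y)-\sum_sn_{\pi_\star}(s)\log(1-m_s)$, so $\mathcal K\asymp m+y^2$.

Let $\sigma_0=(1-\gamma)\nu_\star^2$, reduced by $\beta$ in the delayed variant. In both cases $\sigma_0>0$. Choose $\chi>0$ so that $\chi\beta\,yu\le\sigma_0u^2/2$ on $\Omega$. Define
$$\mathcal V=\mathcal K(\pi)+\frac{z^2}{2\beta}+\eta\Psi,\qquad \Psi=\frac{uz}2+\chi yz-\frac1\beta\int_{\nu_\eta}^{\nu}\big[H(0,t)-H(0,\nu_\eta)\big]\,dt.$$
Put $Z^2=m+y^2+z^2$. We have $\Psi=O(X^2)$ and $\nabla\Psi=O(X)$. For small $\eta$, it follows that
$$\mathcal V\asymp Z^2,\qquad |\mathcal V-\Phi|\le1,\qquad \|\pi-\pi_\star\|_1=O(Z).\tag{11}$$

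**Step 3: Decrease on the edge.** Omit clipping for now. On the edge, $z^+=z+\beta\eta u$, and (10) gives
$$y^+-y=-\eta z^++\eta^2\big[H(y,\nu)-H(0,\nu_\eta)\big]+O(\eta^3X).$$
Up to errors $O(\eta^3X^2)$, Taylor's theorem gives
$$\begin{aligned}
U^+-U&=-\eta uz^++\eta^2u\big[H(y,\nu)-H(0,\nu_\eta)\big]+\tfrac12\eta^2u'z^2,\\
\frac{(z^+)^2-z^2}{2\beta}&=\eta uz^+-\tfrac12\eta^2\beta u^2,\\
\eta(\Psi^+-\Psi)&=\eta^2\Big\{\tfrac12(\beta u^2-u'z^2)+\chi(\beta yu-z^2)-u\big[H(0,\nu)-H(0,\nu_\eta)\big]\Big\}.
\end{aligned}$$
Adding the three lines,
$$\mathcal V^+-\mathcal V=\eta^2\big\{u[H(y,\nu)-H(0,\nu)]+\chi\beta yu-\chi z^2\big\}+O(\eta^3X^2).$$
In the delayed variant, $-\eta z=-\eta z^++\eta^2\beta u$, which adds $\beta u^2$ inside the braces.

In either case, (6) bounds the braces by $-\sigma_0u^2/2-\chi z^2$. For small $\eta$, we conclude that
$$\mathcal V^+-\mathcal V\le-c'\eta^2(y^2+z^2)\quad\text{on the edge.}\tag{12}$$

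**Step 4: Decrease off the edge.** Without clipping, $\mathcal V^+-\mathcal V$ is smooth in $(\pi,\nu,\eta)$ and vanishes at $\eta=0$. By Lemma 2 and (1), its derivative in $\eta$ at zero is
$$-\sum_{s,a}\mu_{\pi_\star}(A_r^\pi-\nu A_c^\pi)+(\nu-\nu_\star)(J_c(\pi)-b)=-\operatorname{gap}(\pi).$$
Thus
$$\mathcal V^+-\mathcal V=-\eta\operatorname{gap}(\pi)+\eta^2Q(\pi,\nu,\eta)$$
for a smooth function $Q$.

We have $(\bar\pi,\nu)\in\Omega$, $\|\pi-\bar\pi\|_1=2m$ and $\operatorname{gap}(\bar\pi)=0$. So (12) and Lipschitz continuity give
$$Q(\pi,\nu,\eta)\le-c'(y^2+z^2)+O(m).$$
Actions outside $\mathcal A_\star$ have strictly negative advantage for $r-\nu_\star c$ under $\pi_\star$. Since $n_\pi\ge\rho>0$, identity (1) gives $\operatorname{gap}(\pi)\ge c'm$. For some $\alpha_1>0$ and all small $\eta$, therefore,
$$\mathcal V^+-\mathcal V\le-3\alpha_1\eta^2Z^2\quad\text{on }\Omega.\tag{13}$$

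Now restore clipping. Regard $\mathcal V^+$ as a function of the new multiplier $t$, including its effect on $\pi^+$. Its derivative is $(t-\nu_\eta)/\beta+O(\eta)$. For small $\eta$, this is negative when $t\le0$ and positive when $t\ge\Lambda$. Clipping can only lower $\mathcal V^+$, so (13) still holds.

**Step 5: The inactive case.** Suppose that $\nu_\star=0$. Set $\nu_\eta=0$, $y=0$, $\Psi=0$ and $\zeta_\star=b-J_c(\pi_\star)>0$. Then $(\pi_\star,0)$ is fixed and (11) holds. Lemma 2 and (1) give
$$\mathcal K^+-\mathcal K=-\eta\big[\operatorname{gap}(\pi)+\nu^+(J_c(\pi)-b+\zeta_\star)\big]+O(\eta^2m).$$
The remainder contains the factor $m$ because it is smooth and vanishes at the deterministic policy $\pi_\star$.

The dual step satisfies $\nu^+(\nu^+-\nu)\le\beta\eta\,\nu^+(J_c(\pi)-b)$. Hence, for small $\eta$,
$$\mathcal V^+-\mathcal V\le-c'\eta m-\eta\zeta_\star\nu^+-\frac{(\nu^+-\nu)^2}{2\beta}.$$
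Since $\nu^+$ is bounded and $\nu^2\le2(\nu^+)^2+2(\nu^+-\nu)^2$, this implies (13).

**Step 6: Critic and estimation errors.** By (2), we can write
$$\hat A_f(s,a)=A_f^\pi(s,a)-e_f(s)+\xi_f(s,a),\qquad \hat J_c=J_c(\pi)+\xi_0.$$
The largest absolute entry of $\xi=(\xi_r,\xi_c,\xi_0)$ satisfies
$$|\xi|\le\tilde\gamma\|e\|+\varepsilon_{\rm est}.\tag{14}$$
The terms $e_f(s)$ do not affect the policy update. Assume for now that $|\xi|\le1$.

The dual update is Lipschitz, and it returns $\nu_\eta$ at the fixed point. The function $(\pi^+-\pi)/\eta$ is smooth in the policy, the multiplier used, $\xi$ and $\eta$. It vanishes at the fixed point when $\xi=0$. Therefore
$$|z^+|=O(Z+\eta|\xi|),\qquad \|\pi^+-\pi\|_1=O\big(\eta(Z+|\xi|)\big).\tag{15}$$

Replace $\xi$ by $t\xi$, with $t\in[0,1]$. The quantities $\nu^+$, $y^+$ and the log-ratios $\ell$ of Lemma 2 are Lipschitz in $t$, with constant $O(\eta|\xi|)$. Normalization gives $\sum_a\pi^+(a|s)\,\dot\ell(s,a)=0$, so, for almost every $t$,
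$$\frac{d}{dt}\mathcal K(\pi^+)=\sum_sn_{\pi_\star}(s)\sum_a\big(\pi^+(a|s)-\pi_\star(a|s)\big)\dot\ell(s,a).$$
The other terms of $\mathcal V^+$ have gradient $O(|y^+|+|z^+|)$. By (11) and (15), the errors change $\mathcal V^+$ by at most $O(\eta|\xi|(Z+\eta|\xi|))$.

The critic update gives
$$e_f^+(s)=\sum_a\pi(a|s)\xi_f(s,a)+V_f^\pi(s)-V_f^{\pi^+}(s),$$
and $V_f^\pi$ is Lipschitz in $\pi$. Combining these facts with (13), (15) and Young's inequality, we obtain a constant $C_1$ such that
$$\mathcal V^+\le\mathcal V-2\alpha_1\eta^2Z^2+C_1|\xi|^2,\qquad \|e^+\|^2\le C_1\big(|\xi|^2+\eta^2Z^2\big).\tag{16}$$

**Step 7: Combine the estimates.** Let $w=\min\{1,R^{-2},\alpha_1/C_1\}$ and $\mathcal W=\mathcal V+w\|e\|^2$. Choose $\gamma_0>0$ so that
$$4C_1\gamma_0^2\le w/2,\qquad \gamma_0\sqrt{(\Phi_0+2)/w}\le1/2.$$
By (11), (14) and (16), for some $\alpha>0$,
$$\mathcal W^+\le\mathcal V-\alpha_1\eta^2Z^2+\tfrac w2\|e\|^2+4C_1\varepsilon_{\rm est}^2\le(1-\alpha\eta^2)\mathcal W+4C_1\varepsilon_{\rm est}^2.\tag{17}$$

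Take $C$ large enough that $\varepsilon_{\rm est}\le\eta/C$ implies both $4C_1\varepsilon_{\rm est}^2\le\alpha\eta^2$ and $\varepsilon_{\rm est}\le1/2$. Initially, the iterate lies in $\Omega$ and $\mathcal W\le\Phi_0+2$.

Suppose that both properties hold at some iteration. Then $|\xi|\le1$ by (14), so (17) applies and gives $\mathcal W^+\le\Phi_0+2$. The next iterate lies in $\Omega'$, and hence in $\Omega$ by (11). By induction, (17) holds at every iteration. Unrolling it and using $\mathcal W_k\asymp\mathcal E_k$ proves (7). ∎

## Appendix C. Proof of Theorem 3

When $\lambda=1$, the critics do not affect the policy, by (2). Step 1 of Appendix B gives the fixed point for arbitrary $\kappa_1,\kappa_2$. By (9), evaluated at $\pi_\star$,
$$I=xn_1A_1^2+(1-x)n_0A_0^2=Dx(1-x)\Delta=u'(0)>0.$$

In the coordinates $(y,\nu)$, the Jacobian is
$$\mathrm{Id}+\eta\begin{pmatrix}0&-1\\ \beta I&0\end{pmatrix}+O(\eta^2).$$
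For small $\eta$, its eigenvalues are a non-real conjugate pair. Their squared modulus is therefore the determinant.

The dual step is a shear, so the determinant is $1+\eta G_y$. In the delayed variant it is $1+\eta G_y-\eta^2\beta IG_\nu$. At the fixed point,
$$G_\nu=-1+O(\eta),\qquad G_y=\eta I\,\frac{\partial H}{\partial u}(0,\nu_\star)+O(\eta^2).$$
Substituting (5) proves (8).

The merged update also has $G=\nu_\star-\nu+O(\eta)$. At $\nu=\nu_\star$ it fixes every edge policy, so $G_y=0$ exactly. The same determinant formulas give the stated moduli.

Finally, suppose that (7) holds. By continuity it extends to initial points on the edge, where $\mathcal K\asymp y^2$. Take $e_0=0$ and let the initial point tend to the fixed point, with $k$ held fixed. This shows that the powers of the Jacobian decay geometrically, so the modulus is less than one. ∎

## Appendix D. Proof of Theorem 4

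All implicit constants in this appendix are universal. Put $u_k=J_c(\pi_k)-b$. Since $\nu_\star>0$, the constraint is tight at $\pi_\star$, so $|u_k|\le1$. Define the concave function
$$J_\eta(\pi)=J_r(\pi)+\eta\,\mathbb E_{s\sim\rho}\operatorname{Var}_{\pi(\cdot|s)}(r).$$
It satisfies $0\le J_\eta-J_r\le\eta/4$.

**Step 1: One iteration.** Fix a state, and write $\bar f(p)=\langle p,f\rangle$ and $\nu=\nu_{k+1}$. The optimality conditions of the two steps are
$$\pi_k=\pi_{k+1/2}\big[1-\eta(r-\bar r(\pi_{k+1/2}))\big],\qquad \pi_{k+1/2}=\pi_{k+1}\big[1+\eta\nu(c-\bar c(\pi_{k+1}))\big].$$
Put $\tilde r=r-\bar r(\pi_{k+1/2})$ and $\tilde c=c-\bar c(\pi_{k+1})$. The conditions imply
$$\log\frac{\pi_{k+1}}{\pi_k}=\eta(\tilde r-\nu\tilde c)+\frac{\eta^2}2(\tilde r^2+\nu^2\tilde c^2)+O(\eta^3\Lambda^3),$$
$$\bar r(\pi_{k+1/2})=\bar r(\pi_k)+\eta\operatorname{Var}_{\pi_k}(r)+O(\eta^2).$$

For any distribution $p$, consider the tilted distribution $p'=p\,[1+\eta(r-\bar r(p))]$. It satisfies $\bar f(p')=\bar f(p)+\eta\operatorname{Cov}_p(r,f)$. Hence
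$$\begin{aligned}
\Big\langle p',\log\frac{\pi_{k+1}}{\pi_k}\Big\rangle={}&\eta\big[\bar r(p)+\eta\operatorname{Var}_p(r)-\bar r(\pi_k)-\eta\operatorname{Var}_{\pi_k}(r)\big]-\eta\nu\big[\bar c(p)-\bar c(\pi_{k+1})\big]\\
&+\frac{\eta^2}2\Big[(\bar r(p)-\bar r(\pi_k))^2+\nu^2(\bar c(p)-\bar c(\pi_{k+1}))^2+\operatorname{Var}_p(r-\nu c)\Big]+O(\eta^3\Lambda^3).
\end{aligned}$$

**Step 2: Sum over iterations.** Let $p$ be a feasible policy. Drop the last two nonnegative terms in the bracket, average over states using Jensen's inequality, and sum over $k<T$. The left side telescopes to at most $\log|\mathcal A|$.

Since $\nu_0=0$, we have $\sum_{k<T}\nu_{k+1}u_{k+1}\ge\sum_{k<T}\nu_ku_k-\Lambda$. For any $\bar\nu\in[0,\Lambda]$, nonexpansiveness of clipping gives
$$\eta\sum_{k<T}(\nu_k-\bar\nu)u_k\ge-\frac{\Lambda^2}{2\beta}-\frac{\beta\eta^2}2\sum_{k<T}u_k^2.$$
Write $\operatorname{av}$ for the average over $k<T$. Together these bounds give
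$$\frac1\eta\operatorname{av}\big[J_\eta(p)-J_\eta(\pi_k)+\bar\nu u_k\big]+\frac12\operatorname{av}\big[(J_r(p)-J_r(\pi_k))^2\big]\le E+\frac\beta2\operatorname{av}[u_k^2],\tag{18}$$
where, for a universal $C_0\ge1$,
$$E=\frac{\log|\mathcal A|+\Lambda^2/\beta}{\eta^2T}+C_0\eta\Lambda^3.$$

**Step 3: Choose two comparators.** First take $(p,\bar\nu)=(\pi_\star,\nu_\star)$. Slater's condition gives $\nu_\star\le1/\zeta$, so this choice is allowed and $0\le\operatorname{gap}\le1+\nu_\star\le\Lambda$. By (18),
$$\operatorname{av}[\operatorname{gap}(\pi_k)^2]\le\Lambda\eta\big(E+\tfrac14+\tfrac\beta2\big)\le E.$$

Next let $p$ maximize $J_\eta$ over feasible policies, and let $\bar\nu$ be an optimal multiplier for this concave program. Slater's condition gives $\bar\nu\le(1+\eta/4)/\zeta\le\Lambda$. The first term of (18) is now nonnegative, and $|J_r(p)-J_r(\pi_\star)|\le\eta/4$. Thus
$$\operatorname{av}\big[(J_r(\pi_\star)-J_r(\pi_k))^2\big]\le3E+\beta\operatorname{av}[u_k^2].\tag{19}$$

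Finally, $\nu_\star u_k=\operatorname{gap}(\pi_k)+J_r(\pi_k)-J_r(\pi_\star)$, so
$$\nu_\star^2\operatorname{av}[u_k^2]\le8E+2\beta\operatorname{av}[u_k^2].$$
Since $\beta\le\nu_\star^2/4$, we get $\nu_\star^2\operatorname{av}[u_k^2]\le16E$. The left side of (19) is then at most $7E$. ∎

## Appendix E. Proof of Proposition 1

**Step 1: The CMDP.** Let $\gamma=1/2$. States 1 and 2 have actions $\{0,1\}$, and state 3 is absorbing with a single action. Action 1 at state 1 leads to state 2. All other transitions lead to state 3. The nonzero costs are
$$c_1(1,1)=8-\tfrac38,\qquad c_1(2,1)=1,\qquad c_2(1,1)=-8,$$
and the reward is $r=c_1+c_2$.

Write $p_s=\pi(1|s)$, with log-odds $\theta_s$. Let $\pi_\star$ have $(p_1,p_2)=(1/2,3/4)$, and set $b_i=J_{c_i}(\pi_\star)$. A feasible policy is optimal exactly when both constraints are tight. The two costs determine $\mu(1,1)$ and $\mu(2,1)$, so $\pi_\star$ is the unique optimum. Its multiplier is $\nu_\star=\mathbf 1=(1,1)^\top$.

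**Step 2: Linearize.** The differences $A_{c_i}^\pi(s,1)-A_{c_i}^\pi(s,0)$ form the matrix
$$B(\theta)=\begin{pmatrix}8+\frac12(p_2-\frac34)&-8\\1&0\end{pmatrix}.$$
By Lemma 2,
$$\theta^+=\theta+\eta B(\theta)(\mathbf 1-\nu^+)+\eta^2F(\theta,\nu^+)+O(\eta^3),\qquad F_s(\theta,\mathbf 1)=(B(\theta)\mathbf 1)_s^2(1-2p_s).$$

At $\pi_\star$, the matrix $B$ is invertible and $F=(0,-1/2)^\top$. The implicit function theorem gives a fixed point with $\nu_\eta=\mathbf 1-\frac\eta2\mathbf 1+O(\eta^2)$. At this point,
$$\frac{\partial\theta^+}{\partial\theta}=\mathrm{Id}+\eta^2M+O(\eta^3),\qquad M=\frac3{16}\begin{pmatrix}0&1/4\\0&-2\end{pmatrix},$$
$$\frac{\partial\theta^+}{\partial\nu^+}=-\eta\big(B+\eta B_1+O(\eta^2)\big),$$
where $B_1$ is a real matrix. By (1), the derivative of $(J_{c_1},J_{c_2})$ in $\theta$ is $B^\top W$, where
$$W=\operatorname{diag}\big(n_{\pi_\star}(s)p_s(1-p_s)\big)=\operatorname{diag}(1/12,\,5/64).$$

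**Step 3: Find an unstable eigenvalue.** Eliminate the multiplier from the eigenvalue equations. A number $e^{\eta\sigma}\ne1$ is an eigenvalue of the Jacobian exactly when
$$\det\big[\sigma^2\,\mathrm{Id}+\beta BB^\top W+\eta(\beta B_1B^\top W-\sigma M)+O(\eta^2)\big]=0.$$

We have $BB^\top=\begin{pmatrix}128&8\\8&1\end{pmatrix}$. The positive matrix $\beta BB^\top W$ has a simple Perron eigenvalue $\omega^2$, with a positive right eigenvector $v$ and left eigenvector $Wv$. Comparing the two rows of $BB^\top$ gives $v_1>8v_2$.

At $\eta=0$, the root $\sigma=i\omega$ is simple, so it continues to a smooth root $\sigma(\eta)$. Differentiating and pairing with the two eigenvectors gives
$$\operatorname{Re}\sigma'(0)=\frac{v^\top WMv}{2\,v^\top Wv},\qquad v^\top WMv=\frac{3v_2}{16}\Big(\frac{v_1}{48}-\frac{5v_2}{32}\Big)>0.$$
The term containing $B_1$ affects only the imaginary part of $\sigma'(0)$. Hence $|e^{\eta\sigma(\eta)}|>1$ for all small $\eta>0$. ∎
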